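\documentclass[11pt]{article}
\usepackage{natbib}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools}
\usepackage{thm-restate}
\usepackage{fullpage}
\usepackage[colorlinks,linkcolor=magenta,citecolor=magenta]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\vx}{\mathbf{x}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vtheta}{\boldsymbol{\theta}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof That Cox Regression Has No Spurious Stationary Points Under Truncation and Censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Survival data are often censored and also selected according to the outcome. Correcting the Cox likelihood for this selection can make the loss nonconvex. Zilberstein, Anagnostides, Kilic, and Sandholm (2026) proved that, for a known baseline hazard, the population gradient nevertheless has a positive inner product with the parameter error, so that only the true parameter is stationary. We give a simpler proof of their theorem at full strength. The hazard of the \textit{selected} population is a fraction whose numerator is fixed and whose denominator decreases in the linear predictor. A classical identity for censored likelihoods, proved by one exchange of integrals, then writes the excess loss as an average of functions that are each nondecreasing along every ray from the true parameter. The proof needs no time change, no imputation of censored outcomes, and no covariance inequality. It also recovers the convergence guarantee for stochastic gradient descent and extends to arbitrary known inclusion probabilities.
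\end{abstract}

\section{Introduction}

A survival model is meant to describe a population, but it is fitted to the individuals who reach the dataset. Under \textit{outcome-dependent truncation}, the chance of reaching the dataset depends on the event time that the model is supposed to predict. Conditioning the likelihood on inclusion corrects for this selection. For Cox regression~\citep{Cox72}, the correction can destroy convexity, and with it the usual reason to trust gradient methods.

Truncation also changes the hazard of the individuals we see. Example~\ref{ex:hazard} shows what is lost and what is kept.

\begin{example}[Hazards under right truncation]
\label{ex:hazard}
Let the event time be exponential with rate $e^z$, and keep an individual only if the event occurs before time $1$. Among those kept, the hazard at time $t\in(0,1)$ is
\[ \frac{e^{-e^zt}}{\int_t^1 e^{-e^zs}\,ds}=\frac{1}{\int_t^1 e^{-e^z(s-t)}\,ds}. \]
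These hazards are no longer proportional for different values of $z$. They are still \textit{ordered}: raising $z$ lowers the last integrand, and so raises the hazard at every time.
\end{example}

Statisticians have developed consistent estimators for truncated Cox models~\citep{Rennert18}, and learning theorists have developed efficient algorithms for truncated regression and exponential families~\citep{Daskalakis19,Lee23}. \citet{Zilberstein26} brought the two subjects together. Their main theorem states that, with a known baseline hazard, the population loss $F$ under truncation and right censoring satisfies $\langle\nabla F(\vtheta),\vtheta-\vtheta^*\rangle>0$ at every $\vtheta$ other than the true parameter $\vtheta^*$. This holds even though $F$ can be nonconvex already in Example~\ref{ex:hazard}.

Their proof is the only earlier one we know of. It changes time to obtain a weighted truncated exponential distribution and expresses the gradient through tail means of that distribution. It then imputes each censored outcome by a tail mean, and shows that the imputation is monotone, mean-preserving, and nonconstant. A covariance inequality, together with its equality case, compares the imputed outcome under two rates. The resulting one-dimensional theorem is finally averaged over the covariates. Appendix~\ref{sec:related} discusses other related work.

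\paragraph{Our contributions}
We show that the ordering in Example~\ref{ex:hazard} accounts for the whole theorem (Theorem~\ref{thm:main}), and that the constructions just listed can be dropped. The ordering holds in general for the same reason as in the example (Lemma~\ref{lem:ordered}). A censored likelihood compares hazards one time at a time (Lemma~\ref{lem:excess}), so the theorem reduces to the fact that $e^w-1$ has the sign of $w$. The identity in Lemma~\ref{lem:excess} is classical~\citep{Hjort92}, and so is the ordering in its qualitative form~\citep{Shaked07}. Our contribution is to combine them for the selected population. We prove both from the definitions in a few lines each.

The same identity supplies the curvature needed for the convergence of projected \textit{stochastic gradient descent (SGD)} (Corollary~\ref{cor:sgd}). One additional estimate extends the theorem from finitely many truncation intervals to any known inclusion probability (Proposition~\ref{prop:general}).

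\section{Preliminaries}
\label{sec:prelims}

We use the model and assumptions of \citet{Zilberstein26}. An individual has covariates $\vx\in\mathbb R^d$, an event time $T^*$, and a censoring time $C\in[0,\infty]$. The data record $\vx$, $T=\min(T^*,C)$, and $\delta=\mathbf 1\{T^*\le C\}$. The baseline hazard $h_0>0$ is known and locally integrable, and $H_0(t)=\int_0^th_0(s)\,ds$ tends to infinity. Before selection, an individual with linear predictor $z=\vx^\top\vtheta$ has hazard $e^zh_0(t)$ and survival function $S_z(t)=\exp(-e^zH_0(t))$. The data are generated by $\vtheta^*$, and we write $z^*=\vx^\top\vtheta^*$.

\begin{assumption}[Conditionally independent censoring]
\label{assum:censoring}
Given $\vx$, the times $C$ and $T^*$ are independent, and the law of $C$ is the same for all $\vtheta$.
\end{assumption}

\begin{definition}[Interval truncation]
\label{def:truncation}
Fix disjoint intervals $(t_{0,k},t_{1,k})$ with $0\le t_{0,k}<t_{1,k}\le\infty$ and known weights $q_k\in[0,1]$, for $k=1,\dots,K$, where some weight is positive. Given $(\vx,T^*,C)$, an individual enters the sample with probability $\rho(T^*)$, where
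\[ \rho(t)=\sum_{k=1}^Kq_k\mathbf 1\{t_{0,k}<t<t_{1,k}\}. \]
\end{definition}

The probability of entering the sample and surviving past time $t$ is
\[ \pi_z(t)=\int_t^\infty\rho(s)\,e^zh_0(s)S_z(s)\,ds. \]
It is positive exactly when $t<\tau:=\sup\{s:\rho(s)>0\}$.

From now on, $\pr$ and $\E$ refer to the sampled population under $\vtheta^*$. Given $\vx$, selection reweights the law of $(T^*,C)$ by a function of $T^*$ alone. The two times therefore remain conditionally independent, $\pr(T^*>t\mid\vx)=\pi_{z^*}(t)/\pi_{z^*}(0)$, and $T<\tau$ almost surely.

The negative log-likelihood of one observation and the population loss are
\begin{equation}
\label{eq:loss}
f(z)=-\log\frac{[e^zh_0(T)S_z(T)]^{\delta}\,\pi_z(T)^{1-\delta}}{\pi_z(0)}
\quad\text{and}\quad
F(\vtheta)=\E[f(\vx^\top\vtheta)].
\end{equation}
Additive terms that do not involve $z$ play no role and may be kept or dropped. Two further assumptions are in force throughout.

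\begin{assumption}[Non-degeneracy]
\label{assum:nondegeneracy}
The matrix $\E[\vx\vx^\top]$ is finite and positive definite, and $\pr(\delta=1\mid\vx)>0$ almost surely.
\end{assumption}

\begin{assumption}[Regularity]
\label{assum:regularity}
The function $F$ is finite and continuously differentiable, with $\nabla F(\vtheta)=\E[\nabla_{\vtheta}f(\vx^\top\vtheta)]$.
\end{assumption}

\section{Main results}

This section states two lemmas, the theorem, and its consequence for SGD. Complete proofs are in Appendix~\ref{sec:proofs}.

\paragraph{Proof overview}
We regard the sampled individuals as an ordinary right-censored population with a hazard of its own. Let $w_z(t)$ be the logarithm of the ratio between that hazard under $z$ and under $z^*$. Lemma~\ref{lem:ordered} shows that $w_z(t)$ increases with $z$. Lemma~\ref{lem:excess} shows that the excess loss is the mean of $\delta\,\psi(w_z(T))$, where
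\[ \psi(w)=e^w-1-w. \]
As $\vtheta$ moves along a ray from $\vtheta^*$, the value $w_{\vx^\top\vtheta}(T)$ can only move away from zero, and so $\psi$ can only grow. This holds for every observation separately, and averaging gives Theorem~\ref{thm:main}.

\subsection{Hazards of the sampled population}

Fix $\vx$. Under the linear predictor $z$, a sampled event time has hazard $g_z(t)=-\frac{d}{dt}\log\pi_z(t)$ for almost every $t\in[0,\tau)$. As in Example~\ref{ex:hazard}, we move all dependence on $z$ to the denominator. Factoring $\pi_z(t)=e^zS_z(t)R_z(t)$ gives
\begin{equation}
\label{eq:hazard}
g_z(t)=\frac{\rho(t)h_0(t)}{R_z(t)},
\quad\text{where}\quad
R_z(t)=\int_t^\tau\rho(s)h_0(s)\,e^{-e^z(H_0(s)-H_0(t))}\,ds.
\end{equation}
Define $w_z(t)=\log\bigl(R_{z^*}(t)/R_z(t)\bigr)$, so that $g_z=e^{w_z}g_{z^*}$ and $w_{z^*}=0$. A dot denotes the derivative with respect to $z$.

Without truncation, $w_z(t)=z-z^*$. The first lemma records what remains of this formula after selection. Its boundedness claim serves only to keep expectations finite.

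\begin{restatable}[Ordered hazards]{lemma}{OrderedHazards}
\label{lem:ordered}
The derivative $\dot w_z(t)$ is positive for all $z\in\mathbb R$ and $t\in[0,\tau)$, and it is bounded on $I\times[0,\tau)$ for every compact interval $I$. In particular, $w_z$ is a bounded function of $t$ with the sign of $z-z^*$.
\end{restatable}

\subsection{Connecting to the likelihood}

The second lemma writes the excess loss in terms of $w_z$. It is the hazard form of the Kullback--Leibler divergence for censored data~\citep[Section~2]{Hjort92}, applied to the sampled population. Censoring enters only through the nonnegative factor $\delta$, which is why it needs no separate treatment.

\begin{restatable}[Excess loss]{lemma}{ExcessLoss}
\label{lem:excess}
For every $z\in\mathbb R$,
\[ \E[f(z)-f(z^*)\mid\vx]=\E[\delta\,\psi(w_z(T))\mid\vx]. \]
\end{restatable}

\subsection{Population likelihood landscape}

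The loss $f$ of a single observation is generally not minimized at $z^*$. Lemma~\ref{lem:excess} replaces it, without changing the expected excess, by a function that is always minimized there and is monotone on either side. The main theorem follows.

\begin{restatable}[Zilberstein, Anagnostides, Kilic, and Sandholm]{theorem}{MainTheorem}
\label{thm:main}
We have $\nabla F(\vtheta^*)=\mathbf 0$ and
\[ \langle\nabla F(\vtheta),\vtheta-\vtheta^*\rangle>0\quad\text{whenever }\vtheta\ne\vtheta^*. \]
In particular, $F$ has no stationary point other than $\vtheta^*$.
\end{restatable}

From Assumption~\ref{assum:regularity}, our proof uses only that $F$ is finite and differentiable. It does not pass through the one-dimensional theorem of \citet{Zilberstein26}, but that result is also immediate. The bound in Lemma~\ref{lem:ordered} lets us differentiate the right-hand side of Lemma~\ref{lem:excess} under the expectation, which gives
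\[ \frac{d}{dz}\,\E[f(z)-f(z^*)\mid\vx]=\E\bigl[\delta\,(e^{w_z(T)}-1)\,\dot w_z(T)\bigm|\vx\bigr]. \]
This has the sign of $z-z^*$ whenever $\pr(\delta=1\mid\vx)>0$.

\subsection{Convergence of SGD}

Let $\Theta$ be a compact convex set containing $\vtheta^*$, and let $\Pi_\Theta$ be the Euclidean projection onto it. Starting from a fixed $\vtheta^{(0)}\in\Theta$, minibatch projected SGD sets $\vtheta^{(i+1)}=\Pi_\Theta(\vtheta^{(i)}-\eta_i\mathbf G_i)$, where $\mathbf G_i$ averages the loss gradients of $b$ fresh independent observations at $\vtheta^{(i)}$.

A rate of convergence requires positive curvature at $\vtheta^*$, which we read off from $\psi(w)\sim w^2/2$. This recovers the guarantee of \citet{Zilberstein26}, without their hypothesis that the Hessian can be computed under the expectation.

\begin{restatable}[Convergence of projected SGD]{corollary}{SGDRate}
\label{cor:sgd}
Suppose that $\nabla F$ is differentiable at $\vtheta^*$ and that $\E\|\nabla_{\vtheta}f(\vx^\top\vtheta)\|_2^2\le B^2$ on $\Theta$. The model and $\Theta$ determine constants $0<\kappa\le L<\infty$ such that, if $\eta_i=2/[\kappa(i+t_0)]$ with $t_0\ge\max\{3,2L^2/\kappa^2\}$, then for all integers $t\ge1$,
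\[ \E\|\vtheta^{(t)}-\vtheta^*\|_2^2\le\frac{t_0^2\|\vtheta^{(0)}-\vtheta^*\|_2^2}{t^2}+\frac{4B^2}{\kappa^2bt}. \]
\end{restatable}

\section{Extension to general truncation mechanisms}

The intervals in Definition~\ref{def:truncation} enter the proof only through the boundedness claim in Lemma~\ref{lem:ordered}. An integrability estimate can take its place. The theorem thus also covers selection that varies smoothly with the event time or depends on the covariates.

\begin{restatable}[Arbitrary inclusion probabilities]{proposition}{GeneralTruncation}
\label{prop:general}
Theorem~\ref{thm:main} remains true if the inclusion probability is any known measurable function $\rho(t,\vx)\in[0,1]$ with $\int_0^\infty\rho(t,\vx)\,dt>0$ for every $\vx$.
\end{restatable}

\section{Conclusions}

Truncation can destroy the proportionality of Cox hazards, but it preserves their order. Since a right-censored likelihood compares hazards pointwise in time, this order is enough to exclude spurious stationary points. The argument relies on the baseline being fixed, as it must: \citet{Zilberstein26} construct suboptimal local minima when the baseline is learned as well.

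\begin{thebibliography}{99}

\bibitem[Aalen(1978)]{Aalen78}
O.~Aalen.
Nonparametric inference for a family of counting processes.
\textit{Annals of Statistics}, 6(4):701--726, 1978.

\bibitem[Borgan(1984)]{Borgan84}
{\O}.~Borgan.
Maximum likelihood estimation in parametric counting process models, with applications to censored failure time data.
\textit{Scandinavian Journal of Statistics}, 11(1):1--16, 1984.

\bibitem[Cox(1972)]{Cox72}
D.~R. Cox.
Regression models and life-tables.
\textit{Journal of the Royal Statistical Society, Series B}, 34(2):187--220, 1972.

\bibitem[Daskalakis et~al.(2019)]{Daskalakis19}
C.~Daskalakis, T.~Gouleakis, C.~Tzamos, and M.~Zampetakis.
Computationally and statistically efficient truncated regression.
In \textit{Conference on Learning Theory}, 2019.

\bibitem[Efron and Johnstone(1990)]{Efron90}
B.~Efron and I.~M. Johnstone.
Fisher's information in terms of the hazard rate.
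\textit{Annals of Statistics}, 18(1):38--62, 1990.

\bibitem[Hjort(1992)]{Hjort92}
N.~L. Hjort.
On inference in parametric survival data models.
\textit{International Statistical Review}, 60(3):355--387, 1992. Also arXiv:2603.22374.

\bibitem[Jain et~al.(1989)]{Jain89}
K.~Jain, H.~Singh, and I.~Bagai.
Relations for reliability measures of weighted distributions.
\textit{Communications in Statistics: Theory and Methods}, 18(12):4393--4412, 1989.

\bibitem[Lee et~al.(2023)]{Lee23}
J.~H. Lee, A.~Wibisono, and M.~Zampetakis.
Learning exponential families from truncated samples.
In \textit{Advances in Neural Information Processing Systems}, 2023.

\bibitem[Ma(2021)]{Ma21}
T.~Ma.
Why do local methods solve nonconvex problems?
arXiv:2103.13462, 2021.

\bibitem[Mei et~al.(2018)]{Mei18}
S.~Mei, Y.~Bai, and A.~Montanari.
The landscape of empirical risk for nonconvex losses.
\textit{Annals of Statistics}, 46(6A):2747--2774, 2018.

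\bibitem[Rennert and Xie(2018)]{Rennert18}
L.~Rennert and S.~X. Xie.
Cox regression model with doubly truncated data.
\textit{Biometrics}, 74(2):725--733, 2018.

\bibitem[Shaked and Shanthikumar(2007)]{Shaked07}
M.~Shaked and J.~G. Shanthikumar.
\textit{Stochastic Orders}. Springer, 2007.

\bibitem[Zilberstein et~al.(2026)]{Zilberstein26}
I.~Zilberstein, I.~Anagnostides, A.~Kilic, and T.~Sandholm.
Efficient learning of survival analysis models under outcome-dependent truncation and censoring.
arXiv:2610.12538, 2026.

\end{thebibliography}

\appendix

\section{Additional related work}
\label{sec:related}

Our proof draws on two classical subjects. The first is the hazard form of censored likelihoods, developed through counting processes by \citet{Aalen78} and \citet{Borgan84}. Equation~\eqref{eq:fubini} below is the elementary case of the compensator identity of that theory. \citet{Hjort92} uses the resulting distance between hazards to describe maximum likelihood under misspecification, and Lemma~\ref{lem:excess} is that distance written as an expectation. The curvature term in the proof of Corollary~\ref{cor:sgd} is the Fisher information in the hazard form studied by \citet{Efron90}.

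The second subject is the theory of weighted distributions, whose hazards are studied by \citet{Jain89}, among others. A common weight preserves the likelihood ratio order, which implies the hazard rate order~\citep[Section~1.C]{Shaked07}. Lemma~\ref{lem:ordered} is a strict, differential version of this fact for the Cox model. The covariance argument of \citet{Zilberstein26} rests on a different consequence of the likelihood ratio order, namely the ordering of expectations of monotone functions.

Our last step follows a pattern familiar from least squares with a monotone link, where the excess risk is also an average of unimodal functions of the linear predictor~\citep{Mei18,Ma21}. Here $z\mapsto w_z(T)$ takes the place of the link, and $\psi$ takes the place of the square.

\section{Omitted proofs}
\label{sec:proofs}

\OrderedHazards*

\begin{proof}
Locally in $(z,t)$, the integrand in \eqref{eq:hazard} and its $z$-derivative are dominated by a multiple of the integrable function $h_0e^{-\varepsilon H_0}$, for some $\varepsilon>0$. We may therefore differentiate under the integral, and $\dot w_z(t)=-\dot R_z(t)/R_z(t)$ is continuous in $(z,t)$. It equals $e^z$ times a weighted average of $H_0(s)-H_0(t)$ over $s\in(t,\tau)$, so it is positive.

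If $\tau<\infty$, this average is at most $H_0(\tau)$. If $\tau=\infty$, then $\rho=q_k>0$ on some interval $(t_{0,k},\infty)$. There $R_z(t)=q_ke^{-z}$ and $\dot w_z(t)=1$, and the remaining set $I\times[0,t_{0,k}]$ is compact. The last claim follows by integrating in $z$ from $w_{z^*}=0$.
\end{proof}

\ExcessLoss*

\begin{proof}
Condition on $\vx$ throughout. Since $\log(\pi_z(0)/\pi_z(T))=\int_0^Tg_z(t)\,dt$ and $\pi_z=e^zS_zR_z$, the loss~\eqref{eq:loss} equals $f(z)=\int_0^Tg_z(t)\,dt+\delta\log(R_z(T)/h_0(T))$. Hence
\begin{equation}
\label{eq:difference}
f(z)-f(z^*)=\int_0^T\bigl(e^{w_z(t)}-1\bigr)g_{z^*}(t)\,dt-\delta\,w_z(T).
\end{equation}
The event time $T^*$ has density $g_{z^*}(t)\pr(T^*\ge t)$ and is independent of $C$. Exchanging the order of integration gives
\begin{equation}
\label{eq:fubini}
\E\int_0^T\varphi(t)g_{z^*}(t)\,dt=\int_0^\tau\varphi(t)\,g_{z^*}(t)\,\pr(T^*\ge t)\,\pr(C\ge t)\,dt=\E[\delta\,\varphi(T)]
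\end{equation}
for every measurable $\varphi$ of constant sign. By Lemma~\ref{lem:ordered}, $w_z$ is bounded and of constant sign. Take expectations in \eqref{eq:difference} and apply \eqref{eq:fubini} with $\varphi=e^{w_z}-1$.
\end{proof}

\MainTheorem*

\begin{proof}
Fix $\vv=\vtheta-\vtheta^*\ne\mathbf 0$. For $s\ge0$, let $z(s)=z^*+s\,\vx^\top\vv$ and $D(s)=\delta\,\psi(w_{z(s)}(T))\ge0$. Averaging Lemma~\ref{lem:excess} over $\vx$ gives
\begin{equation}
\label{eq:ray}
F(\vtheta^*+s\vv)-F(\vtheta^*)=\E[D(s)].
\end{equation}
Since $\vv$ is arbitrary, $\vtheta^*$ minimizes $F$, and so $\nabla F(\vtheta^*)=\mathbf 0$. For $s>0$, Lemma~\ref{lem:ordered} shows that $w_{z(s)}(T)$ has the sign of $\vx^\top\vv$, and therefore
\[ D'(s)=\delta\,\bigl(e^{w_{z(s)}(T)}-1\bigr)\,(\vx^\top\vv)\,\dot w_{z(s)}(T)\ge0. \]
The inequality is strict on the event $\{\delta=1,\ \vx^\top\vv\ne0\}$, which has positive probability by Assumption~\ref{assum:nondegeneracy}. The difference quotients of $D$ are nonnegative, so Fatou's lemma yields
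\[ \langle\nabla F(\vtheta),\vv\rangle=\lim_{\varepsilon\downarrow0}\E\left[\frac{D(1+\varepsilon)-D(1)}{\varepsilon}\right]\ge\E[D'(1)]>0. \qedhere \]
\end{proof}

The proof of the main theorem is now complete. The two remaining proofs concern its application to SGD and its extension.

\SGDRate*

\begin{proof}
For $\vv\ne\mathbf 0$, equation~\eqref{eq:ray}, Fatou's lemma, and $\psi(w)\sim w^2/2$ as $w\to0$ give
\[ \vv^\top\nabla^2F(\vtheta^*)\vv=\lim_{s\downarrow0}\frac{2\,\E[D(s)]}{s^2}\ge\E\bigl[\delta\,\dot w_{z^*}(T)^2(\vx^\top\vv)^2\bigr]>0. \]
From here we follow the standard argument, as \citet{Zilberstein26} do. There are constants $0<\kappa\le L<\infty$ such that, on $\Theta$,
\[ \langle\nabla F(\vtheta),\vtheta-\vtheta^*\rangle\ge\kappa\|\vtheta-\vtheta^*\|_2^2
\quad\text{and}\quad
\|\nabla F(\vtheta)\|_2\le L\|\vtheta-\vtheta^*\|_2. \]
Near $\vtheta^*$, this follows from the first-order expansion of $\nabla F$. On the rest of $\Theta$, it follows from Theorem~\ref{thm:main}, continuity, and compactness.

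Let $\Delta_i=\E\|\vtheta^{(i)}-\vtheta^*\|_2^2$ and $n=i+t_0$. Given $\vtheta^{(i)}$, the vector $\mathbf G_i$ has mean $\nabla F(\vtheta^{(i)})$ and total variance at most $B^2/b$. Projection does not increase the distance to $\vtheta^*$, and $\eta_i\le\kappa/L^2$. Thus
\[ \Delta_{i+1}\le(1-2\kappa\eta_i+L^2\eta_i^2)\Delta_i+\frac{\eta_i^2B^2}{b}\le\frac{n-2}{n}\,\Delta_i+\frac{4B^2}{\kappa^2bn^2}. \]
It follows that $n(n-1)\Delta_{i+1}\le(n-1)(n-2)\Delta_i+4B^2/(\kappa^2b)$. Summing over $i<t$ and using $t_0\ge3$ gives $t^2\Delta_t\le t_0^2\Delta_0+4B^2t/(\kappa^2b)$.
\end{proof}

\GeneralTruncation*

\begin{proof}
Condition on $\vx$, and let $\tau$ be the essential supremum of $\{t:\rho(t,\vx)>0\}$. The proof that $\dot w_z>0$ is unchanged, and so are \eqref{eq:difference} and \eqref{eq:fubini}. It remains to justify taking expectations term by term in \eqref{eq:difference} at $z=\vx^\top\vtheta$. The left-hand side is integrable for almost every $\vx$ because $F$ is finite, and $\E\int_0^Tg_{z^*}\le1$ by \eqref{eq:fubini}. It therefore suffices to show that $\E\int_0^Tg_z<\infty$.

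For $z\le z^*$, this holds because $g_z\le g_{z^*}$. For $z>z^*$, put $m=e^{z-z^*}>1$. Since $\pi_{z^*}\le S_{z^*}$, the derivatives in $t$ satisfy, almost everywhere,
\[ -\pi_z'=mS_{z^*}^{m-1}\,(-\pi_{z^*}')\ge-(\pi_{z^*}^m)'. \]
Integrating from $t$ to infinity gives $\pi_z\ge\pi_{z^*}^m$. Hence
\[ \int_0^Tg_z\le-\log\pi_z(T)\le-m\log\pi_{z^*}(T)=m\int_0^Tg_{z^*}-m\log\pi_{z^*}(0), \]
and the right-hand side has finite mean. So \eqref{eq:ray} holds, and the proof of Theorem~\ref{thm:main} applies as written.
\end{proof}

\end{document}
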